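\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,bbm,enumerate}

\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator*{\kmax}{k-max}
\DeclareMathOperator*{\Ave}{Ave}
\DeclareMathOperator{\rk}{rk}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{example}{Example}

\numberwithin{equation}{section}

\begin{document}

\title[Choquet Averages of Order Statistics]{Sharp Estimates for Choquet Averages of Order Statistics of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
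Lechner, Passenbrunner, and Prochno estimated the expected sum of the largest entries on a random diagonal of an $n\times N$ matrix under a two-point condition. We find the order of the factor that is lost when this sum is replaced by an arbitrary submodular Choquet integral. For $n\le N^d$ it is
\[
\max_{m\in\N}\ \min\big\{N^{m/(m+1)},\,(n/\log n)^{m/(m^2+m+1)}\big\},
\]
up to constants depending on $d$ and on the two-point constant. Matroids attain this order, even under $t$-wise independence for any fixed $t$. As an application, the optimal balance ratio of pairwise independent offline contention resolution for matroids on $n$ elements is of order $(\log n/n)^{1/3}$.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

Averages over the diagonals of a matrix have been a tool in the study of subspaces of $L_1$ since S.~Kwapie\'n and C.~Sch\"utt \cite{KS} found the order of $\E\max_i|a_{i\pi(i)}|$ for a random permutation $\pi$. In \cite{LPP1}, R.~Lechner, M.~Passenbrunner, and J.~Prochno showed that very little randomness is needed for such an estimate. Let $I=\{1,\dots,n\}$ and $J=\{1,\dots,N\}$, and let $g$ be drawn uniformly from a set $G$ of maps $I\to J$ such that, for some $C_G\ge1$,
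\begin{enumerate}[(i)]
\item $\Pro(g(i)=j)=1/N$ for all $(i,j)\in I\times J$,
\item $\Pro(g(i_1)=j_1,\,g(i_2)=j_2)\le C_G/N^2$ whenever $(i_1,j_1)\ne(i_2,j_2)$.
\end{enumerate}
They proved that for $a\in\R^{n\times N}$ and $\ell\le n$
\begin{equation}\label{eq:LPP}
\E\sum_{k=1}^\ell\kmax_{1\le i\le n}|a_{ig(i)}|\simeq\frac1N\sum_{k=1}^{\ell N}s(k),
\end{equation}
with constants depending only on $C_G$. Here $\kmax$ is the $k$-th largest value and $(s(k))$ is the decreasing rearrangement of $(|a_{ij}|)$. Arbitrary laws of $g$ are treated in \cite{LPP2}. For general symmetric norms of independent random variables, see \cite{J,MS}.

The lower estimate in \eqref{eq:LPP} is obtained in two steps. The left hand side is linear on each cone of equally ordered non-negative matrices, which leads to matrices of zeros and ones, and for those a second moment argument applies. The first step is available for many more norms. We call $f:2^I\to[0,\infty)$ a \emph{capacity} if it is increasing, $f(\emptyset)=0$, and it is submodular, i.e., $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. The Choquet integral
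\[
\|x\|_f=\int_0^\infty f(\{i:|x_i|>u\})\dif u,\qquad x\in\R^n,
\]
is then a seminorm (see \cite{L}). It is a weighted sum of order statistics whose weights may depend on the positions of the entries: if $|x_{i_1}|\ge\dots\ge|x_{i_n}|$, then
\[
\|x\|_f=\sum_{k=1}^n\big(f(\{i_1,\dots,i_k\})-f(\{i_1,\dots,i_{k-1}\})\big)\kmax_{1\le i\le n}|x_i|.
\]
The norm in \eqref{eq:LPP} corresponds to $f(S)=\min\{|S|,\ell\}$. If $f$ is the rank function of a matroid, then $\|x\|_f$ is the largest weight of a basis.

By \eqref{eq:LPP}, a map satisfying (i) and (ii) gives the same expectation, up to a constant, as a completely random map. We determine how much of this remains true for Choquet integrals. Only the lower estimate is in question. Indeed, the correlation gap inequality of \cite{CCPV}, applied to each level set, shows that no map satisfying (i) beats the completely random one by more than a factor $e/(e-1)$. The answer is given by the function
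\[
\Phi(n,N)=\max_{m\in\N}\ \min\Big\{N^{\frac m{m+1}},\ \Big(\frac n{\log n}\Big)^{\frac m{m^2+m+1}}\Big\}.
\]

\begin{thm}\label{thm:lower}
Let $d,n,N\in\N$ with $3\le n\le N^d$. Let $g,h:I\to J$ be random maps such that $g$ satisfies {\rm(i)} and {\rm(ii)}, and $h$ satisfies {\rm(i)}. Then, for every capacity $f$ on $I$ and every $a\in\R^{n\times N}$,
\[
\E\big\|(a_{ig(i)})_{i=1}^n\big\|_f\ge\frac c{\Phi(n,N)}\,\E\big\|(a_{ih(i)})_{i=1}^n\big\|_f,
\]
where $c>0$ depends only on $d$ and $C_G$.
\end{thm}

The factor $\Phi(n,N)$ cannot be improved, including the logarithm. This remains so if we admit only matroids and strengthen (ii) to independence of any fixed order.

\begin{thm}\label{thm:upper}
Let $d,t,n,N\in\N$ with $t\ge2$ and $3\le n\le N^d$. There are a loopless matroid on $I$ with rank function $f$, a non-zero matrix $a\in\{0,1\}^{n\times N}$, and a set $G\subseteq J^I$ with the following properties. Under the normalized counting measure on $G$, any $t$ or fewer of the values $g(i)$ are independent and uniform on $J$, so that {\rm(i)} and {\rm(ii)} hold with $C_G=1$, and
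\[
\frac1{|G|}\sum_{g\in G}\big\|(a_{ig(i)})_{i=1}^n\big\|_f\le\frac C{\Phi(n,N)}\cdot\frac1{N^n}\sum_{h\in J^I}\big\|(a_{ih(i)})_{i=1}^n\big\|_f,
\]
where $C$ depends only on $d$ and $t$.
\end{thm}

Two special cases show the shape of $\Phi$.

\begin{example}
If $N\ge n^{2/3}$, and in particular for square matrices, then
\[
\Phi(n,N)=(n/\log n)^{1/3}.
\]
\end{example}

\begin{example}
Let $n=\lfloor N^\beta\rfloor$, where $\beta>0$ is fixed and $N$ is large. As $\beta$ grows, the loss is governed alternately by the number of rows and by the number of columns:
\[
\Phi(n,N)=\begin{cases}
(n/\log n)^{1/3},&\beta\le3/2,\\
N^{1/2},&3/2<\beta\le7/4,\\
(n/\log n)^{2/7},&7/4<\beta\le7/3,\\
N^{2/3},&7/3<\beta\le26/9,\\
(n/\log n)^{3/13},&26/9<\beta\le13/4,
\end{cases}
\]
and so on, through infinitely many ranges of $\beta$.
\end{example}

The closest earlier work is that of S.~Dughmi, Y.~H.~Kalayci, and N.~Patel \cite{DKP}. They showed that pairwise independence can cost a factor of order $r$ in a matroid of rank $r$, and that this is optimal in terms of $r$. Their example has $rp^r$ elements, where $p\ge r$ is a prime, so that it gives a loss of order $\log n/\log\log n$ in terms of $n$. They mention $t$-wise independence as a likely but more involved extension. For uniform, laminar, graphic, cographic, transversal, and regular matroids the loss under pairwise independence is bounded \cite{GHKL}.

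The case $m=1$ of our construction is essentially the matroid that M.-F.~Balcan and N.~Harvey \cite{BH} built from an expander. The exponent $1/3$ already occurs in their lower bound for learning submodular functions. For $m\ge2$ we need matroids in which all intersections of at most $m$ given sets have small rank as well. The idea of obtaining a rank function by minimizing a signed count over supersets is also familiar from \cite{H}.

Our application concerns arbitrary marginals. Let $R$ be a random subset of a matroid, and suppose that the vector $(\Pro(i\in R))_i$ lies in the matroid polytope, the convex hull of the indicators of the independent sets. An (offline) \emph{$\gamma$-balanced contention resolution scheme} for $R$ is a randomized rule, which may depend on the law of $R$, that selects a subset of $R$ independent in the matroid, each $i$ being selected with probability at least $\gamma\,\Pro(i\in R)$.

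\begin{thm}\label{thm:application}
There is an absolute constant $c>0$ such that the following holds for $n\ge3$ and $\gamma=c(\log n/n)^{1/3}$.
\begin{enumerate}[\rm(a)]
\item Let $X_1,\dots,X_n$ be pairwise independent real random variables, and let $Y_i$ have the same law as $X_i$ for each $i$. Then $\E\|(X_i)\|_f\ge\gamma\,\E\|(Y_i)\|_f$ for every capacity $f$.
\item Let $R$ be a random subset of a matroid on $n$ elements, with marginals in the matroid polytope, such that the events $\{i\in R\}$ are pairwise independent. Then $R$ has a $\gamma$-balanced contention resolution scheme.
\end{enumerate}
In both statements the order of $\gamma$ is optimal, even under $t$-wise independence for any fixed $t\ge2$.
\end{thm}

Section \ref{sec:prelim} collects some elementary facts. In Section \ref{sec:lower}, we prove Theorem \ref{thm:lower} by comparing unions and intersections of independent copies of a random set. The matroids of Theorem \ref{thm:upper} are constructed in Section \ref{sec:upper}, and Theorem \ref{thm:application} is deduced in Section \ref{sec:application}.

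\section{Notation and Preliminaries}\label{sec:prelim}

Logarithms are natural. If $3\le n\le N^d$, then the term $m=1$ in the definition of $\Phi$ and the inequality $\log n\le\sqrt n$ give
\begin{equation}\label{eq:Phi}
\Phi(n,N)\ge n^{1/(6d)}.
\end{equation}

For a capacity $f$ we write $f(S\mid U)=f(S\cup U)-f(U)$ and $f(i\mid U)=f(\{i\}\mid U)$. This quantity is increasing in $S$ and decreasing in $U$. Adding sets $S_1,\dots,S_l$ to $U$ one at a time therefore shows that
\begin{equation}\label{eq:chain}
\sum_{\alpha=1}^l f\Big(S_\alpha\Bigm|U\cup\bigcup_{\beta\ne\alpha}S_\beta\Big)\le f\Big(\bigcup_{\alpha=1}^lS_\alpha\Bigm|U\Big)\le\sum_{\alpha=1}^lf(S_\alpha\mid U).
\end{equation}

The rank functions of matroids are exactly the integer valued capacities $\rk$ with $\rk(S)\le|S|$. The matroid is loopless if all singletons have rank one. The span of $S$ is the set $\{i:\rk(i\mid S)=0\}$, and it has the same rank as $S$. By Edmonds' theorem \cite{E}, the matroid polytope consists of all $x\ge0$ with $\sum_{i\in S}x_i\le\rk(S)$ for every $S$.

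For a binomial random variable $X$ and $y>0$ we will use the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\Pro(X\ge y)\le(e\,\E X/y)^y,\qquad\Pro(X\ge2\,\E X)\le e^{-\E X/3}.
\end{equation}

\section{The lower bound}\label{sec:lower}

Theorem \ref{thm:lower} will follow from a statement about random sets.

\begin{proposition}\label{prop:sets}
Let $3\le n\le N^d$. Let $R,R'$ be random subsets of $I$ with
\[
x_i:=\Pro(i\in R)=\Pro(i\in R')\in\{0\}\cup[1/N,1],\qquad i\in I,
\]
and $\Pro(i,i'\in R)\le C_Gx_ix_{i'}$ for $i\ne i'$. Then every capacity $f$ satisfies
\[
\E f(R')\le C\,\Phi(n,N)\,\E f(R),
\]
where $C$ depends only on $d$ and $C_G$.
\end{proposition}

We fix the following notation for this section. Let $R_1,R_2,\dots$ be independent copies of $R$, and put $U_r=R_1\cup\dots\cup R_r$. Let $\Gamma\ge6d$ be sufficiently large in terms of $d$ and $C_G$, and set
\[
K=\lceil\Gamma\,\Phi(n,N)\rceil,\qquad M=6d+2.
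\]
Then $K\ge\Gamma$ and $n\le K^{6d}$ by \eqref{eq:Phi}. Put $\tau_0=0$, $\tau_m=K^{-(m+1)/m}$ for $1\le m<M$, and $\tau_M=1$. The indices with $x_i>0$ are divided into the classes
\[
I_m=\{i\in I:\tau_{m-1}<x_i\le\tau_m\},\qquad1\le m\le M.
\]
For $i\in I_m$ let $\rho_i=x_i^{1-m}K^{-m}$. The choice of $\tau_{m-1}$ ensures that $\rho_i\le1$. Let $Q_m$ be a random subset of $I_m$ which contains each $i$ independently with probability $\rho_i$.

Finally, for $i\in I_m$, take $m$ independent sets, each with the law of $R$ conditioned on $i\in R$. Let $V_i$ be the set of elements of $I_m\setminus\{i\}$ lying in all of them, and put $W_i=V_i\cap Q_m$. Here $V_i$, $Q_m$, and the sequence $(R_l)$ are independent. The two-point condition gives
\begin{equation}\label{eq:VW}
\Pro(z\in V_i)\le C_G^mx_z^m,\qquad\Pro(z\in W_i)\le C_G^mK^{-m}x_z,\qquad z\in I_m.
\end{equation}

\subsection{The key ingredients}

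The particular form of $\Phi$ enters through the following lemma.

\begin{lemma}\label{lem:classes}
If $I_m\ne\emptyset$, then
\[
n\tau_mK^{-m}\le6d\,\Gamma^{-1}\log K\qquad\text{and}\qquad n\tau_m^{m+1}K^{-m}\le K^{-2}\log K.
\]
\end{lemma}

\begin{proof}
For $m=M$, both left hand sides are at most $K^{-2}$, which suffices. Let $m<M$. Since $I_m\ne\emptyset$, we have $\tau_m\ge1/N$, and so $N^{m/(m+1)}\ge K>\Phi(n,N)$. The definition of $\Phi$ then forces $\Phi(n,N)\ge(n/\log n)^{m/(m^2+m+1)}$. Hence
\[
K^m/\tau_m=K^{(m^2+m+1)/m}\ge\Gamma n/\log n.
\]
As $\log n\le6d\log K$, the first inequality follows. It implies the second one, because $\tau_m^m\le K^{-2}$.
\end{proof}

Next, we bound the contribution of an element once $U_r$ and $W_i$ are present.

\begin{lemma}\label{lem:intersections}
Let $r=MK$ and $1\le m\le M$. Then
\[
\sum_{i\in I_m}x_i\,\E f(i\mid U_r\cup W_i)\le r\,\E f(R).
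\]
\end{lemma}

\begin{proof}
For an $m$-element set $T\subseteq\{1,\dots,r\}$ put $R_T=\bigcap_{l\in T}R_l$. Every other $m$-element set $T'$ has an element outside $T$, so $R_{T'}\subseteq\bigcup_{l\notin T}R_l$. By \eqref{eq:chain},
\[
\sum_{|T|=m}f\Big(R_T\Bigm|\bigcup_{l\notin T}R_l\Big)\le f(U_r)\le\sum_{l=1}^rf(R_l).
\]
Let $V$ be the intersection of $m$ further independent copies of $R$. Taking expectations and using $\binom rm\ge(r/m)^m\ge K^m$, we obtain
\[
K^m\,\E f(V\mid U_r)\le\binom rm\E f(V\mid U_{r-m})\le r\,\E f(R).
\]
Another application of \eqref{eq:chain} gives
\[
f(V\mid U_r)\ge\sum_{i\in V\cap Q_m}f\big(i\bigm|U_r\cup((V\cap Q_m)\setminus\{i\})\big).
\]
For $i\in I_m$, the event $i\in V\cap Q_m$ has probability $x_i^m\rho_i=K^{-m}x_i$. Conditionally on it, $(V\cap Q_m)\setminus\{i\}$ has the law of $W_i$ and is independent of $U_r$. Taking expectations completes the proof.
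\end{proof}

It remains to replace $W_i$ by a union of about $K$ copies of $R$. The set $W_i$ may have logarithmically many elements, and this is where we gain the logarithm in $\Phi$. The argument is in the spirit of the sampling argument of J.~Katz and L.~Trevisan \cite{KT}: a given realization of $W_i$ is unlikely to be covered, but there are many disjoint ones.

\begin{lemma}\label{lem:covering}
Let $i\in I_m$ and let $F:2^I\to[0,\infty)$ be decreasing. Then
\[
\E F(U_{36dK})\le72d\,\E F(W_i)+F(\emptyset)/n.
\]
\end{lemma}

\begin{proof}
For $S\subseteq I_m$ with $|S|\le\log K$ define
\[
Z_S=\Ave_\varphi\ \prod_{z\in S}x_z^{-1}\mathbbm1_{\{z\in R_{\varphi(z)}\}},
\]
where the average is over all injections $\varphi:S\to\{1,\dots,2K\}$, and $Z_\emptyset=1$. Then $\E Z_S=1$, and $Z_S=0$ unless $S\subseteq U_{2K}$.

Put $\kappa(z,z')=\Pro(z,z'\in R)/(x_zx_{z'})$. This equals $1/x_z$ if $z=z'$ and is at most $C_G$ otherwise. In the product $Z_SZ_{S'}$, the term belonging to $\varphi$ and $\varphi'$ has expectation $\prod\kappa(z,z')$, the product being over the pairs $(z,z')\in S\times S'$ with $\varphi(z)=\varphi'(z')$. These pairs form a matching. A given matching of $l$ pairs arises for a proportion at most $(2K-l)!/(2K)!\le K^{-l}$ of all $(\varphi,\varphi')$. Summing over the matchings, we get
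\begin{equation}\label{eq:ZZ}
\E Z_SZ_{S'}\le\prod_{(z,z')\in S\times S'}\Big(1+\frac{\kappa(z,z')}K\Big)\le e^{C_G(\log K)^2/K}\prod_{z\in S\cap S'}\Big(1+\frac1{Kx_z}\Big).
\end{equation}

Let $\xi_z=\tau_m/x_z\ge1$ for $z\in I_m$. Call $S\subseteq I_m$ \emph{light} if $\sum_{z\in S}\xi_z\le(\log K)/(2m)$. Light sets have at most $\log K$ elements. By \eqref{eq:VW} and Lemma \ref{lem:classes},
\[
\E\sum_{z\in W_i}\xi_z\le C_G^m\,n\tau_mK^{-m}\le\frac{\log K}{4m}
\]
for large $\Gamma$. Hence $p:=\Pro(W_i\text{ is light})\ge1/2$. The random variable
\[
Z=\sum_{S\text{ light}}\Pro(W_i=S)\,Z_S
\]
is a function of $R_1,\dots,R_{2K}$ with mean $p$.

To estimate $\E Z^2$, let $(V_i',W_i')$ be an independent copy of $(V_i,W_i)$. We integrate the last product in \eqref{eq:ZZ}, with $S=W_i$ and $S'=W_i'$, over the event that both sets are light. The part on which $W_i\cap V_i'=\emptyset$ contributes at most $p^2$. By \eqref{eq:VW} and Lemma \ref{lem:classes},
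\[
\Pro(W_i\cap V_i'\ne\emptyset)\le C_G^{2m}\,n\tau_m^{m+1}K^{-m}\le1/K
\]
for large $\Gamma$. On this event we drop the requirement that $W_i'$ be light and condition on $W_i$ and $V_i'$. For light $W_i$, the conditional expectation of the product is
\[
\prod_{z\in W_i\cap V_i'}\Big(1+\frac{\rho_z}{Kx_z}\Big)\le\prod_{z\in W_i}(1+\xi_z^m)\le\exp\Big(m\sum_{z\in W_i}\xi_z\Big)\le\sqrt K,
\]
where we used $K^{-m-1}\le\tau_m^m$. Thus, again for large $\Gamma$,
\[
\E Z^2\le e^{C_G(\log K)^2/K}\big(p^2+K^{-1/2}\big)\le p^2+2K^{-1/2},
\]
and Chebyshev's inequality yields $\Pro(Z<1/4)\le32K^{-1/2}\le K^{-1/3}$.

Since $F$ is decreasing, $Z_SF(U_{2K})\le Z_SF(S)$. Therefore
\[
\E\big[F(U_{2K})\mathbbm1_{\{Z\ge1/4\}}\big]\le4\,\E\big[ZF(U_{2K})\big]\le4\,\E F(W_i).
\]
Now split $R_1,\dots,R_{36dK}$ into $18d$ groups of length $2K$, and form the variable $Z$ for each group. The event that a given group has $Z\ge1/4$ contributes at most $4\,\E F(W_i)$ to $\E F(U_{36dK})$. The probability that no group does is at most $K^{-6d}\le1/n$.
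\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Proposition \ref{prop:sets}]
Let $r=MK$ and $r'=r+36dK$. For $x_i>0$, Lemma \ref{lem:covering} applied to $F(S)=\E f(i\mid U_r\cup S)$ gives
\[
\E f(i\mid U_{r'})\le72d\,\E f(i\mid U_r\cup W_i)+f(\{i\})/n.
\]
Note that $x_if(\{i\})\le\E f(R)$. We take $R'$ independent of $U_{r'}$ and use \eqref{eq:chain} and Lemma \ref{lem:intersections} to obtain
\[
\E f(R')\le\E f(U_{r'})+\sum_{i\in I}x_i\,\E f(i\mid U_{r'})\le(r'+72dMr+1)\,\E f(R).
\]
Since $K\le2\Gamma\,\Phi(n,N)$, this is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $u>0$ let $R=\{i:|a_{ig(i)}|>u\}$ and $R'=\{i:|a_{ih(i)}|>u\}$. By (i), both sets contain $i$ with probability $x_i=|\{j:|a_{ij}|>u\}|/N$. Summing (ii) over the relevant columns gives $\Pro(i,i'\in R)\le C_Gx_ix_{i'}$ for $i\ne i'$. We apply Proposition \ref{prop:sets} and integrate over $u$.
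\end{proof}

\section{The upper bound}\label{sec:upper}

Each term in the definition of $\Phi$ requires its own family of matroids.

\begin{proposition}\label{prop:matroid}
Let $m\ge1$ and $t\ge2$ be integers. There are $C$ and $q_0\ge2$, depending only on $m$ and $t$, such that the following holds for every real $q\ge q_0$. Put
\[
\lambda=q^{m/(m+1)},\qquad n_0=\lfloor q\lambda^m\log q\rfloor,\qquad E=\{1,\dots,n_0\}.
\]
Then there are a loopless matroid on $E$, a positive integer $k_0\le2n_0/q$, and a random set $R\subseteq E$ such that the events $\{i\in R\}$ are $t$-wise independent with probability $1/q$, and
\begin{equation}\label{eq:matroid}
\rk(S)\ge\frac{k_0}{4n_0}|S|\quad\text{for all }S\subseteq E,\qquad\E\rk(R)\le\frac{Ck_0}\lambda.
\end{equation}
\end{proposition}

In this section, $C_1,C_2,\dots$ depend only on $m$ and $t$. We take an integer $H$ that is large in terms of $m$ and $t$, and then $q$ large in terms of $m$, $t$, and $H$. Let $L=\lfloor\lambda/H^m\rfloor$ and define $k_0,k_1,\dots$ by
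\[
k_m=H\lceil\log q\rceil,\qquad\frac{k_s}{k_{s+1}}=\begin{cases}H^sL,&0\le s<m,\\ \lambda,&s\ge m.\end{cases}
\]
These ratios lie in $[1,\lambda]$ and are non-decreasing in $s$. The numbers $k_0,\dots,k_m$ are integer multiples of $k_m$, and $k_0\le\lambda^m\lceil\log q\rceil\le2n_0/q$. We will choose sets $A_b\subseteq E$ and a matroid in which the intersection of any $s\le m$ of them has rank at most $k_s$.

\subsection{Sparse families}

Let $B$ be an index set with $|B|=n_0^{3t+4}$, and let $\cP$ be the family of all $T\subseteq B$ with $|T|\le m$, including the empty set. Then $|\cP|\le q^{C_1}$. We write $k_T=k_{|T|}$. If $T$ and $T'$ are incomparable and $T\cup T'\in\cP$, then
\begin{equation}\label{eq:concave}
k_{T\cup T'}\,k_{T\cap T'}=H^{-|T\setminus T'|\,|T'\setminus T|}\,k_Tk_{T'}\le H^{-1}k_Tk_{T'}.
\end{equation}
For $\cA\subseteq\cP$ and $U\in\cP$ put
\[
w(\cA)=\sum_{T\in\cA}k_T,\qquad\cA_U=\{T\in\cA:T\supseteq U\}.
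\]
We call $\cA$ \emph{$\alpha$-sparse} if $w(\cA_U)\le\alpha k_U$ for every $U\in\cP$. This property passes to subfamilies, and a family with one member is $1$-sparse.

Let $\cA\vee\cB$ be the family of all unions $T\cup T'$ with $T\in\cA$ and $T'\in\cB$ that belong to $\cP$. Let $\cA*\cB$ be the subfamily of those that come from an incomparable pair. Put $\varepsilon=11m2^m/H$.

\begin{lemma}\label{lem:sparse}
Let $\alpha,\beta\le11m$ and let $\cB$ be $\beta$-sparse.
\begin{enumerate}[\rm(a)]
\item For every $\cA\subseteq\cP$ we have $w(\cA*\cB)\le\varepsilon\,w(\cA)$.
\item If $\cA$ is $\alpha$-sparse, then $\cA\vee\cB$ is $(\alpha+\beta+2)$-sparse.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $T\in\cA$ and $U\subseteq T$. By \eqref{eq:concave}, the pairs $(T,T')$ with $T\cap T'=U$ contribute at most $k_Tw(\cB_U)/(Hk_U)\le\beta k_T/H$. There are at most $2^m$ choices of $U$.

(b) Fix $U\in\cP$ and let $\cD=\{U\}\vee\cA$. Then
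\[
\cD\subseteq\{U\}\cup\cA_U\cup(\{U\}*\cA),\qquad(\cA\vee\cB)_U\subseteq\cD\vee\cB\subseteq\cD\cup\cB_U\cup(\cD*\cB).
\]
Using (a) twice, we get $w((\cA\vee\cB)_U)\le\big((1+\varepsilon)(1+\alpha+\varepsilon)+\beta\big)k_U$, which suffices for large $H$.
\end{proof}

\subsection{A random system of sets}

Given sets $A_b\subseteq E$, $b\in B$, we write
\[
A_T=\bigcap_{b\in T}A_b\quad(T\subseteq B),\qquad A_\emptyset=E,\qquad B_i=\{b\in B:i\in A_b\}\quad(i\in E).
\]
For $\cB\subseteq\cP$, let $\deg_i(\cB)$ be the number of members of $\cB$ contained in $B_i$, and let $u_i(\cB)$ be the cardinality of their union.

Let $p=1/q$, and let $\mu_p$ be the law of a subset of $E$ that contains each element independently with probability $p$. The functions
\[
\chi_F(S)=\prod_{i\in F}\frac{\mathbbm1_S(i)-p}{\sqrt{p(1-p)}},\qquad F\subseteq E,
\]
form an orthonormal basis of $L_2(\mu_p)$. Let $\mu$ be the law of $A_b$ for a uniformly chosen $b\in B$, and put
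\[
\phi=\sum_{1\le|F|\le t}\Big(\int\chi_F\dif\mu\Big)\chi_F.
\]

\begin{lemma}\label{lem:random}
The sets $A_b$ can be chosen such that
\begin{enumerate}[\rm(a)]
\item $|A_T|\le2n_0k_T/k_0$ for all $T\in\cP$,
\item $\|\phi\|_\infty\le1/n_0$,
\item every $11m$-sparse family $\cB\subseteq\cP$ satisfies
\[
\sum_{i:\,u_i(\cB)>m}\deg_i(\cB)\le\frac{C_2}H\,w(\cB).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $A_b$ independently with law $\mu_p$. We show that each property holds with probability tending to one as $q\to\infty$.

(a) The variable $|A_T|$ is binomial with mean $n_0q^{-|T|}$. This mean is at least $q^{1/(m+1)}$ and at most $n_0k_T/k_0$. Apply \eqref{eq:chernoff} and sum over $T\in\cP$.

(b) There are at most $n_0^t$ terms in $\phi$. Each coefficient has mean zero and variance $1/|B|$, and $\|\chi_F\|_\infty\le q^{t/2}\le n_0^{t/2}$. Thus $\E\|\phi\|_\infty\le n_0^{-2}$, and Markov's inequality applies.

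(c) Fix a non-empty $11m$-sparse family $\cB$ and put $\omega=w(\cB)/k_m$. This is an integer, and $|\cB|\le\omega$. Let $\sigma\in\{m+1,m+2\}$. If $u_i(\cB)\ge\sigma$, there are $T_1,\dots,T_l\in\cB$ contained in $B_i$ such that the numbers $s_j=|T_1\cup\dots\cup T_j|$ satisfy
\[
1\le s_1<\dots<s_{l-1}<\sigma\le s_l\le2m+1.
\]
We count such sequences in $\cB$ for given $T_1$ and given $s_1,\dots,s_l$. Once $T_1,\dots,T_j$ are chosen, there are at most $2^{m+1}$ possibilities for $U=T_{j+1}\cap(T_1\cup\dots\cup T_j)$. The set $T_{j+1}$ is a member of $\cB_U$ of cardinality $|U|+s_{j+1}-s_j$. The number of such members is at most
\[
11m\,\frac{k_{|U|}}{k_{|U|+s_{j+1}-s_j}}\le11m\,\frac{k_{s_j}}{k_{s_{j+1}}},
\]
since $|U|\le s_j$ and the ratios $k_s/k_{s+1}$ are non-decreasing. Hence there are at most $C_3k_{T_1}/k_{s_l}=C_3(k_{T_1}/k_m)\lambda^{s_l-m}$ sequences. For each of them, the probability that all its sets lie in $B_i$ is $q^{-s_l}$. We sum over $T_1$ and over the boundedly many choices of $s_1,\dots,s_l$. As $\lambda/q=q^{-1/(m+1)}$, this gives
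\[
n_0\,\Pro(u_i(\cB)\ge\sigma)\le C_4\,\omega\,n_0\lambda^{-m}(\lambda/q)^\sigma\le C_4\,\omega\,q^{1-\sigma/(m+1)}\log q.
\]

The sets $B_i$ are independent, so $|\{i:u_i(\cB)\ge\sigma\}|$ is binomial. Its mean is at most $C_4\omega\log q$ for $\sigma=m+1$, and at most $\omega q^{-1/(m+2)}$ for $\sigma=m+2$. Let $C_5=\max\{e^2C_4,(m+2)(C_1+1)\}$. By \eqref{eq:chernoff}, each of the inequalities
\begin{align}
|\{i:u_i(\cB)\ge m+1\}|&\le C_5\frac{w(\cB)}{k_m}\log q,\label{eq:singular}\\
|\{i:u_i(\cB)\ge m+2\}|&\le C_5\frac{w(\cB)}{k_m}\label{eq:very singular}
\end{align}
fails with probability at most $q^{-(C_1+1)\omega}$. At most $q^{C_1\omega}$ families have a given value of $\omega$. Hence, with probability at least $1-2/(q-1)$, both inequalities hold for all $11m$-sparse families.

We deduce (c) from these two inequalities. Let $y\ge2^{m+3}$, and form $\cB'\subseteq\cB$ by keeping each member independently with probability $2^{m+3}/y$. If $\deg_i(\cB)\ge y$, then Chebyshev's inequality shows that $\deg_i(\cB')>2^{m+1}$ with probability at least $1/2$. In that case $u_i(\cB')\ge m+2$. Applying \eqref{eq:very singular} to $\cB'$ and averaging, we obtain
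\[
|\{i:\deg_i(\cB)\ge y\}|\le\frac{2^{m+4}C_5}y\cdot\frac{w(\cB)}{k_m}.
\]
All degrees are at most $q^{C_1}$. Together with \eqref{eq:singular}, this yields
\[
\sum_{i:\,u_i(\cB)>m}\deg_i(\cB)\le2^{m+4}C_5\Big(\log q+\sum_{2\le y\le q^{C_1}}\frac1y\Big)\frac{w(\cB)}{k_m},
\]
and (c) follows from $k_m\ge H\log q$.
\end{proof}

\subsection{Construction of the matroid}

Fix sets $A_b$ as in Lemma \ref{lem:random}. We work in the disjoint union $E\sqcup\cP$. For $T\subseteq B$ and $\cA\subseteq\cP$ let
\[
\gen T=A_T\sqcup\{S\in\cP:S\supseteq T\},\qquad\gen\cA=\bigcup_{T\in\cA}\gen T.
\]
Then $\gen T\cap\gen{T'}=\gen{T\cup T'}$, and $\gen T=A_T$ if $|T|>m$.

Call $X\subseteq E\sqcup\cP$ \emph{closed} if $\gen T\subseteq X$ for all $T\in X\cap\cP$. Unions and intersections of closed sets are closed. Let $\min X$ be the antichain of inclusion-minimal members of $X\cap\cP$. A closed set $X$ consists of $\gen{\min X}$ and some further elements of $E$. For closed $X$ and $Y$ we have
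\begin{equation}\label{eq:min}
\min(X\cup Y)\subseteq\min X\cup\min Y,\qquad\min(X\cap Y)\subseteq\min X\vee\min Y.
\end{equation}

By downward induction on $|T|$, there is a unique integer valued signed measure $\delta$ on $E\sqcup\cP$ with
\[
\delta(\{i\})=1\quad(i\in E),\qquad\delta(\gen T)=k_T\quad(T\in\cP).
\]
The next lemma says that sparsity prevents substantial cancellation in $\delta$.

\begin{lemma}\label{lem:positive}
If $X$ is closed and $\cA=\min X$ is $9$-sparse, then
\[
\delta(X)\ge\tfrac12w(\cA)+|X\setminus\gen\cA|.
\]
\end{lemma}

\begin{proof}
We have to show that $\delta(\gen\cA)\ge w(\cA)/2$. This is clear if $|\cA|\le1$. Otherwise, all members of the antichain $\cA$ are non-empty. By inclusion-exclusion,
\[
\mathbbm1_{\gen\cA}=\sum_{S\subseteq B}c_S\mathbbm1_{\gen S},\qquad c_S=\sum_{\emptyset\ne\cD\subseteq\cA,\ \bigcup\cD=S}(-1)^{|\cD|+1}.
\]
The sum $\sum_{S'\subseteq S}c_{S'}$ is $1$ if $S$ contains a member of $\cA$, and $0$ otherwise. M\"obius inversion thus gives $|c_S|\le2^{|S|}$. Moreover, $c_T=1$ for $T\in\cA$, and $c_S=0$ unless $S$ is a union of one or more members of $\cA$. Let $\cB$ be the family of all such unions that belong to $\cP$. Then
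\begin{equation}\label{eq:delta}
\delta(\gen\cA)=\sum_{S\in\cB}c_Sk_S+\sum_{i\in E}\psi_i,\qquad\psi_i=\sum_{S\subseteq B_i,\ |S|>m}c_S.
\end{equation}

Write $S\in\cB$ as $T_1\cup\dots\cup T_l$ with $T_j\in\cA$ and $l$ minimal. Then $l\le m$, and each $T_{j+1}$ is incomparable with $T_1\cup\dots\cup T_j$. Repeated use of Lemma \ref{lem:sparse} shows that $\cB$ is $(11m-2)$-sparse and that
\[
w(\cB\setminus\cA)\le(\varepsilon+\varepsilon^2+\cdots)\,w(\cA)\le2\varepsilon\,w(\cA).
\]
For large $H$ we conclude that $w(\cB)\le2w(\cA)$, and that the first sum in \eqref{eq:delta} is at least $(1-2^{m+1}\varepsilon)w(\cA)\ge\frac34w(\cA)$.

If $u_i(\cB)\le m$, then $\psi_i=0$. Otherwise, since $\sum_{S\subseteq B_i}c_S=1$,
\[
|\psi_i|=\Big|1-\sum_{S\in\cB,\ S\subseteq B_i}c_S\Big|\le2^{m+1}\deg_i(\cB).
\]
By Lemma \ref{lem:random}(c), $\sum_i|\psi_i|\le2^{m+2}C_2H^{-1}w(\cA)$. As $C_2$ does not depend on $H$, this is at most $\frac14w(\cA)$ for large $H$.
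\end{proof}

Unions and intersections make the sparsity constant worse. It can be restored without increasing $\delta$.

\begin{lemma}\label{lem:absorb}
If $X$ is closed and $\min X$ is $6$-sparse, then there is a closed set $X'\supseteq X$ such that $\min X'$ is $2$-sparse and $\delta(X')\le\delta(X)$.
\end{lemma}

\begin{proof}
Let $\cA=\min X$, and suppose that $w(\cA_U)>2k_U$ for some $U\in\cP$. Then $U\notin X$, since otherwise $\cA_U\subseteq\{U\}$. Put $Y=X\cup\gen U$, so that
\[
\min Y=(\cA\setminus\cA_U)\cup\{U\}.
\]
This family is again $6$-sparse. Indeed, for $U'\subseteq U$ the weight of the members containing $U'$ changes by $k_U-w(\cA_U)<0$, and for other $U'$ no such member is added.

By \eqref{eq:min} and Lemma \ref{lem:sparse}(b), the family $\min(X\cap\gen U)$ is $9$-sparse. It contains $\cA_U$, so Lemma \ref{lem:positive} gives $\delta(X\cap\gen U)>k_U$. Hence
\[
\delta(Y)=\delta(X)+k_U-\delta(X\cap\gen U)<\delta(X).
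\]
We replace $X$ by $Y$ and repeat. The set grows at each step, so the process ends.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:matroid}]
For $S\subseteq E$ define
\[
\rk(S)=\min\{\delta(X):X\supseteq S\text{ is closed and }\min X\text{ is $2$-sparse}\}.
\]
This function is increasing and integer valued. The choice $X=S$ gives $\rk(S)\le|S|$. Lemma \ref{lem:positive} shows that $\rk(S)\ge0$, with strict inequality for $S\ne\emptyset$.

Let $X$ and $Y$ attain the minimum for $S$ and $S'$. By \eqref{eq:min} and Lemma \ref{lem:sparse}(b), both $\min(X\cup Y)$ and $\min(X\cap Y)$ are $6$-sparse. Lemma \ref{lem:absorb} yields
\[
\rk(S\cup S')+\rk(S\cap S')\le\delta(X\cup Y)+\delta(X\cap Y)=\rk(S)+\rk(S').
\]
Thus $\rk$ is the rank function of a loopless matroid. With $\cA=\min X$, Lemma \ref{lem:random}(a) and Lemma \ref{lem:positive} give
\[
|S|\le\sum_{T\in\cA}|A_T|+|X\setminus\gen\cA|\le\frac{2n_0}{k_0}w(\cA)+|X\setminus\gen\cA|\le\frac{4n_0}{k_0}\rk(S),
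\]
which is the first part of \eqref{eq:matroid}. The choice $X=\gen{\{b\}}$ shows that $\rk(A_b)\le k_1$ for all $b\in B$.

To obtain exact $t$-wise independence, we remove the low order coefficients of $\mu$, an idea taken from \cite{AGM}. Let
\begin{equation}\label{eq:nu}
\nu=\frac{n_0\,\mu+(1-n_0\phi)\,\mu_p}{n_0+1}.
\end{equation}
By Lemma \ref{lem:random}(b), $(1-n_0\phi)\mu_p$ is a probability measure, and hence so is $\nu$. By orthonormality, $\int\chi_F\dif\nu=0$ for $1\le|F|\le t$. So $\nu$ and $\mu_p$ have the same marginal on any $t$ coordinates. If $R$ has law $\nu$, then
\[
\E\rk(R)\le k_1+1\le2k_0/L\le4H^mk_0/\lambda.\qedhere
\]
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $m$ attain the maximum in the definition of $\Phi=\Phi(n,N)$. Then $\Phi\le n^{1/(m+1)}$, and so $m\le6d$ by \eqref{eq:Phi}. Put
\[
q^*=\frac{\Phi^{(m+1)/m}}{4t+5},\qquad v=\lceil N/q^*\rceil,\qquad q=N/v.
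\]
Since $q^*\le N$, we have $q^*/2\le q\le q^*$. Thus $\lambda=q^{m/(m+1)}\ge\Phi/(8t+10)$. We may assume that $q$ is large in terms of $d$ and $t$. Otherwise $\Phi$ is bounded, and $G=J^I$ works with any loopless matroid and any non-zero matrix of zeros and ones.

We apply Proposition \ref{prop:matroid}. As $q\le n$,
\begin{equation}\label{eq:rows}
n_0\le q^{(m^2+m+1)/(m+1)}\log q\le\frac n{4t+5}.
\end{equation}
Extend the matroid to $I$ by $f(S)=\rk(S\cap E)+|S\setminus E|$. Let $a_{ij}=1$ if $i\in E$ and $j\le v$, and $a_{ij}=0$ otherwise. Then for every $g\in J^I$
\[
\big\|(a_{ig(i)})_{i=1}^n\big\|_f=\rk(\{i\in E:g(i)\le v\}).
\]

For a map drawn uniformly from $J^I$, the set on the right has law $\mu_p$. Call it $R'$, and write it as the union of $k_0$ independent sets with law $\mu_{p'}$, where $(1-p')^{k_0}=1-p$. We add these sets one at a time. As long as the rank is below $k_0/8$, the span has at most $n_0/2$ elements by \eqref{eq:matroid}. The next set then increases the rank with probability at least
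\[
1-(1-p)^{n_0/(2k_0)}\ge1-e^{-1/4}\ge1/5.
\]
Hence $5\,\E\rk(R')\ge k_0\Pro(\rk(R')<k_0/8)$. Also $8\,\E\rk(R')\ge k_0\Pro(\rk(R')\ge k_0/8)$, and therefore $\E\rk(R')\ge k_0/13$. In view of \eqref{eq:matroid}, it remains to find a set $G$ with the required independence for which $\{i\in E:g(i)\le v\}$ has law $\nu$.

Draw $R$ with law $\nu$. Given $R$, choose $g(i)$, $i\in E$, independently, uniformly from $\{1,\dots,v\}$ if $i\in R$ and uniformly from $\{v+1,\dots,N\}$ otherwise. These values are $t$-wise independent and uniform on $J$. The values of $\phi$ are integer multiples of $|B|^{-1}(v(N-v))^{-t}$. By \eqref{eq:nu}, the probability of each map $E\to J$ is thus an integer multiple of $1/D$, where
\[
D=(n_0+1)\,|B|\,(v(N-v))^{t+n_0}N^{n_0}\le N^{4n_0}
\]
for large $q$. So our random map is a uniformly chosen entry of a list $g_1,\dots,g_D$, possibly with repetitions.

We use the remaining rows to separate the repeated entries. Identify $J$ with $\Z_N$, and choose distinct labels $z_1,\dots,z_D\in\Z_N^{4n_0}$. By \eqref{eq:rows}, we can fix $4n_0$ disjoint groups of $t+1$ indices in $I\setminus E$. Let $G_\alpha$ consist of all $g\in J^I$ which agree with $g_\alpha$ on $E$ and whose sums over these groups form the vector $z_\alpha$. The sets $G_\alpha$ are disjoint and have equal size. On each of them the values $g(i)$, $i\notin E$, are $t$-wise independent and uniform. Hence $G=\bigcup_\alpha G_\alpha$ has the required properties.
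\end{proof}

\section{An application to arbitrary marginals}\label{sec:application}

We use the following theorem of Dughmi \cite{D}, as stated in \cite[Theorem 2.1]{DKP}. A random subset $R$ of a matroid has a $\gamma$-balanced offline contention resolution scheme if and only if
\begin{equation}\label{eq:CRS}
\E\rk(R\cap F)\ge\gamma\,\E|R\cap F|\qquad\text{for all subsets $F$ of the ground set.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:application}]
Let $R\subseteq I$ be such that the events $\{i\in R\}$ are pairwise independent, and let $R'$ have the same marginals. Choose $N\ge n$ so large that every non-zero marginal is at least $1/N$. Proposition \ref{prop:sets} with $d=1$ and $C_G=1$ gives
\begin{equation}\label{eq:third}
\E f(R)\ge c\,(\log n/n)^{1/3}\,\E f(R')
\end{equation}
for every capacity $f$, with an absolute constant $c>0$.

Statement (a) follows by applying \eqref{eq:third} to the level sets of $(|X_i|)$ and $(|Y_i|)$ and integrating. Its optimality is Theorem \ref{thm:upper} with $N=n$.

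In (b), the marginals of $R$ are those of a random set $R'$ that is always independent in the matroid. For $f(S)=\rk(S\cap F)$ we have $\E f(R')=\E|R\cap F|$. So \eqref{eq:third} is condition \eqref{eq:CRS}.

For the optimality in (b), let $n$ be large in terms of $t$, and apply Proposition \ref{prop:matroid} with $m=1$ and $q=(n/\log n)^{2/3}$. Then $n_0\le n$ and $\lambda=(n/\log n)^{1/3}$. We add $n-n_0$ elements that never occur in $R$. Form $\widetilde R$ by keeping each element of $R$ independently with probability $qk_0/(4n_0)\le1/2$. The events $\{i\in\widetilde R\}$, $i\in E$, are $t$-wise independent with probability $k_0/(4n_0)$. By \eqref{eq:matroid}, these marginals lie in the matroid polytope, and
\[
\E\rk(\widetilde R)\le\frac{Ck_0}\lambda=\frac{4C}\lambda\,\E|\widetilde R|.
\]
By \eqref{eq:CRS}, every $\gamma$-balanced scheme for $\widetilde R$ has $\gamma\le4C(\log n/n)^{1/3}$.
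\end{proof}

\end{document}
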